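# Exact Conditions for Estimating the Conditional Mode of Ergodic Functional Data Under Serially Dependent or Deterministic Censorship

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary ergodic sequence of functional covariates and lifetimes is right-censored by an independent sequence with an arbitrary joint law. We determine which censoring laws allow consistent estimation of the conditional mode. When the censoring law and a Hölder bound for the conditional density are known, the answer is a spanning condition on a random family of exponentials. If it holds, one estimator converges almost surely for every ergodic model in the class, from the usual censored sample. If it fails, no estimator converges in probability for all these models, even when every censoring time is disclosed. For independent censoring times the condition is the divergence of certain series. For stationary censoring it says that no season (Bohr set) is entirely cut short. When each lifetime depends on the past only through its covariate and can exceed the estimation range, we obtain a second exact condition, with an estimator that needs neither the censoring law nor the Hölder bound.

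**Keywords:** Censored data; Conditional mode; Ergodic processes; Functional data; Positivity; Strong consistency

**MSC 2020 No.:** 62G20, 62N01, 62M10, 37A30

## 1. Introduction

In a censored time series, the censoring mechanism often has a time structure of its own. A capacity limit may be fixed in advance, follow the calendar, or become more severe over the years. Such a mechanism can stay in phase with the data although the two are independent. It is then unclear whether the distribution of the response can be recovered at all.

Ould-Saïd and Cai (2005) studied the kernel conditional mode under censoring. Laib and Louani (2010) developed kernel estimation for ergodic functional data, and Chaouch and Khardani (2015) extended it to censored quantiles. Akkal, Rabhi and Keddani (2021) treated the conditional density and mode. In the censored models of these works, the censoring times are i.i.d. Yet hypothesis (H8) of Akkal et al. only asks that the censoring sequence be independent of the data, and their electricity application uses a deterministic level. This raises the question that we answer here.

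*For which laws of the censoring sequence can the conditional mode of every ergodic model be estimated consistently?*

Earlier results give sufficient conditions for particular estimators. The Kaplan–Meier estimator was studied under fixed censoring by Meier (1975) and under mixing by Ying and Wei (1994) and Cai (1998). Inverse probability weighting (Robins and Rotnitzky (1992)) requires a positive conditional probability of remaining uncensored. In ergodic theory, Blum and Eisenberg (1975), Lacey et al. (1994) and Cohen and Conze (2023) study averages along deterministic or random observation times. In our problem all estimators compete, and the observation times are partly hidden, because a subject who fails does not reveal how long it would have been followed.

We give a necessary and sufficient condition for an arbitrary known censoring law and a known Hölder class (Theorem 4.1). Under the conditional independence hypothesis of Akkal et al. and a positive survival probability, we give another one, for which neither needs to be known (Theorem 4.2). Theorems 4.3 and 4.4 give explicit criteria for independent and for stationary censoring times. To our knowledge these characterizations are new. They show that the censoring rate does not decide the matter: a stationary scheme that follows up 99% of the subjects can make estimation impossible, while another that follows up 1% allows it.

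Section 2 constructs the estimator and Section 3 lists the hypotheses. Section 4 contains the results and proofs, and Section 5 gives examples.

Throughout, $(Z_i,T_i)_{i\ge1}$ is stationary and ergodic with values in $E\times[0,\infty)$, where $(E,d)$ is a semi-metric space. We fix $z\in E$ and suppose that some $z_*\in E$ has $d(z,z_*)>0$. The conditional density of $T_1$ given $Z_1=x$ is $\varphi(\cdot|x)$. For fixed $0\le a<b$, the target is

$$\theta(z)=\arg\max_{t\in[a,b]}\varphi(t|z).$$

## 2. The Model

The censoring sequence $C=(C_i)_{i\ge1}$ takes values in $[0,\infty]$ and is independent of $(Z_i,T_i)_{i\ge1}$. Its law $\Pi$ is arbitrary. We observe

$$Z_i,\qquad X_i=\min(T_i,C_i),\qquad \delta_i=\mathbf 1_{\{T_i\le C_i\}},\qquad 1\le i\le n.$$

The subjects whose follow-up would go beyond $t$ form the random set

$$S_t=\{i\ge1: C_i>t\}.$$

Akkal et al. maximize

$$\frac{\sum_{i\le n}\delta_i\,\bar G_n(X_i)^{-1}K(d(z,Z_i)/h_K)\,H'((t-X_i)/h_H)}{h_H\sum_{i\le n}K(d(z,Z_i)/h_K)},\tag{1}$$

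where $K$ and $H'$ are kernels and $\bar G_n$ is the Kaplan–Meier estimator of the survival function of the censoring times. This can be inconsistent when the $C_i$ are dependent (Section 5.2). We replace it by an estimator built in three steps.

**Imputation.** For $I\subset\{1,\dots,n\}$, let $\kappa_I(u,\cdot)$ be a regular conditional law of $(C_1,\dots,C_n)$ given $(C_i)_{i\in I}=u$. Given the sample, take $I=\{i:\delta_i=0\}$. Let $\Gamma_n$ be the law $\kappa_I((X_i)_{i\in I},\cdot)$ conditioned on the set $\{c: c_i\ge X_i\text{ for all }i\notin I\}$. If that set has mass zero, let $\Gamma_n$ be any fixed law. Thus $\Gamma_n$ depends only on $\Pi$ and the sample.

**Weighting.** On $\mathbb T=\mathbb R/\mathbb Z$, put $e_k(x)=\exp(2\pi\sqrt{-1}\,kx)$ and $D_N=N^{-1}\sum_{k=1}^Ne_k$. A *scheme of order $r$* for $S_t$ consists of:

- an integer $n_r\ge r$;
- integers $N_1,\dots,N_m\ge r$ and a probability vector $(\pi_1,\dots,\pi_m)$;
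- maps $w^1,\dots,w^m$, each assigning to every subset of $\{1,\dots,n_r\}$ a real vector supported on that subset.

It must satisfy, for **every** probability measure $\sigma$ on $\mathbb T$,

$$\sum_{k=1}^m\pi_k\,\mathbb E\min\Big(1,\Big\|\sum_i w_i^k(S_t\cap[1,n_r])\,e_i-D_{N_k}\Big\|^2_{L^2(\sigma)}\Big)\le2^{-r}.\tag{2}$$

Lemma 4.1 provides such schemes, and we may take $n_r$ strictly increasing.

Let $g$ be bounded and measurable, with $g(x,s)=0$ for $s>t$. Draw $C'$ from $\Gamma_{n_r}$ and, independently, an index $R$ from $(\pi_k)$. Set

$$\xi_r=\sum_{i\le n_r}w_i^R(\{k\le n_r:C'_k>t\})\,\delta_i\,g(Z_i,X_i).$$

For $n_r\le n<n_{r+1}$, let $M_n(g)$ be the smallest median of the conditional law of $\xi_r$ given the sample. For $n<n_1$, let $M_n(g)=0$. This is a nonrandomized statistic.

**Smoothing.** For $j\ge2$, let $h_j=b/j$ and consider the cells $((l-1)h_j,lh_j]$, $1\le l\le j-1$. For $t\in[0,b]$, let $J_j(t)$ be the cell containing $t$, or the nearest cell if there is none. Every point of $J_j(t)$ is within $2h_j$ of $t$. Put

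$$\Delta_j(x)=\mathbf 1_{\{d(z,x)\le h_j\}},\qquad g_{j,t}(x,s)=\Delta_j(x)\mathbf 1_{\{s\in J_j(t)\}}.$$

Using schemes for $S_{b-h_j}$, define

$$\widehat\varphi_{n,j}(t)=\frac{M_n(g_{j,t})}{h_j\,n^{-1}\sum_{i\le n}\Delta_j(Z_i)},$$

with the value $0$ if the denominator vanishes.

Let $\beta_j=L(h_j^{\alpha_1}+(2h_j)^{\alpha_2})$, with the constants of (A2) below, and let $\|\cdot\|_\infty$ be the supremum over $[0,b]$. Let $j_n$ be the largest $j\in\{2,\dots,n\}$ such that

$$\|\widehat\varphi_{n,j}-\widehat\varphi_{n,l}\|_\infty\le3\beta_l\quad\text{for }2\le l\le j.\tag{3}$$

Finally, $\widehat\varphi_n(\cdot|z)=\widehat\varphi_{n,j_n}$, and $\widehat\theta_n(z)$ is a maximizer of this step function on $[a,b]$, chosen by a fixed rule.

## 3. Notations and Hypotheses

Let $\mathcal G_{i-1}$ be generated by $(Z_k,T_k)_{k<i}$ and $Z_i$. Fix $L>0$ and $\alpha_1,\alpha_2\in(0,1]$.

**(A1)** $\mathbb P(d(z,Z_1)\le h)>0$ for every $h>0$.

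**(A2)** For $x\in E$ and $s,t\in[0,b]$,
$$|\varphi(s|x)-\varphi(t|z)|\le L\big(d(z,x)^{\alpha_1}+|s-t|^{\alpha_2}\big).$$

**(A3)** $\varphi(\cdot|z)$ has a unique maximizer on $[a,b]$.

**(A4)** The conditional density of $T_i$ given $\mathcal G_{i-1}$ is $\varphi(\cdot|Z_i)$, and $\int_b^\infty\varphi(s|z)\,ds>0$.

We write $\mathcal M$ for the class of stationary ergodic models satisfying (A1)–(A3), and $\mathcal M_0$ for the subclass satisfying (A4).

The conditions on the censoring use three notions. Let $S$ be a random set of positive integers.

- $S$ is **spanning** if, for every finite positive measure $\sigma$ on $\mathbb T$, the indicator $\mathbf 1_{\{0\}}$ almost surely belongs to the closed linear span of $\{e_k:k\in S\}$ in $L^2(\sigma)$. The null set may depend on $\sigma$.
- $S$ is **sweeping** if $\sum_{i\in S}\eta_i=\infty$ almost surely, for every stationary ergodic $\{0,1\}$-valued sequence $(\eta_i)$ that is independent of $S$ and has $\mathbb E\eta_1>0$.
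- A **season** is a set $\{i\in\mathbb Z:\max_{l\le q}\|(i-m)x_l\|<\varepsilon\}$, where $m\in\mathbb Z$, $x_1,\dots,x_q\in\mathbb T$, $\varepsilon>0$, and $\|\cdot\|$ is the distance to the nearest integer. Every residue class is a season.

**Remark 3.1.**

No mixing condition or small-ball factorization is assumed. Hypothesis (A2) corresponds to (H1)(b) of Akkal et al., and the first part of (A4) is their (H4) stated for the whole conditional law. Densities of arbitrary ergodic processes cannot be estimated even without censoring (Adams and Nobel (1998)). The use of a known modulus of continuity follows Yakowitz et al. (1999), and rule (3) is an instance of the method of Lepski (1990).

**Remark 3.2.**

By duality, a deterministic set is spanning exactly when every complex measure whose Fourier coefficients vanish on it has no atom at $0$. The same property for positive measures defines van der Corput sets (Kamae and Mendès France (1978), Bergelson and Lesigne (2008)). Deterministic sweeping sets are closely tied to the sets all of whose translates are sets of recurrence, studied by Griesmer (2019).

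## 4. Main results

### 4.1. Almost sure convergence under ergodicity alone

**Proposition 4.1.**

Suppose that $S_t$ is spanning for every $t<b$. Then the estimator of Section 2 is well defined, and for every stationary ergodic model satisfying (A1) and (A2),

$$\sup_{t\in[0,b]}|\widehat\varphi_n(t|z)-\varphi(t|z)|\longrightarrow0\quad\text{a.s.}$$

**Proof:**

We use three lemmas. The first is a minimax argument in the manner of Fan (1953). It passes from weights adapted to one spectral measure to weights that serve for all of them.

**Lemma 4.1.**

If $S_t$ is spanning, it has a scheme of every order $r$.

**Proof:**

Call a *rule* a triple $(n,N,w)$, where $N\ge r$ and $w$ assigns to each subset of $\{1,\dots,n\}$ a real vector supported on it. Its loss is

$$\ell(\sigma)=\mathbb E\min\Big(1,\int\Big|\sum_iw_i(S_t\cap[1,n])e_i-D_N\Big|^2d\sigma\Big).$$

The expectation is a finite sum. Hence $\ell$ is concave and weakly continuous on the compact convex set of probability measures on $\mathbb T$.

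Fix $\sigma$, and let $\sigma'$ be the sum of $\sigma$ and its reflection. The distance in $L^2(\sigma')$ from $\mathbf 1_{\{0\}}$ to the span of $\{e_i:i\in S_t\cap[1,n]\}$ tends to $0$ almost surely. The map $P(x)\mapsto\overline{P(-x)}$ is an isometry of $L^2(\sigma')$ that fixes $\mathbf 1_{\{0\}}$ and conjugates coefficients, so real coefficients attain this distance. Also $D_N\to\mathbf 1_{\{0\}}$ in $L^2(\sigma)$. By dominated convergence, some rule has $\ell(\sigma)<2^{-r}$.

By compactness there are finitely many rules whose losses satisfy $\min_k\ell_k(\sigma)<2^{-r}$ for all $\sigma$. We may give them a common, arbitrarily large $n=n_r$. By concavity, the set

$$\{y\in\mathbb R^m:\text{for some }\sigma,\ y_k\le\ell_k(\sigma)\text{ for all }k\}$$

is convex. It is disjoint from the open orthant $\{y:\min_ky_k>2^{-r}\}$. A separating linear form has nonnegative coefficients, which we normalize to a probability vector $(\pi_k)$. Then $\sum_k\pi_k\ell_k(\sigma)\le2^{-r}$ for all $\sigma$, which is (2). ■

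The second lemma expresses the fact that independent censoring is coarsening at random (Heitjan and Rubin (1991)). Unseen censoring times have also been imputed for competing risks, by Ruan and Gray (2008).

**Lemma 4.2.**

Let $C'$ be drawn from $\Gamma_n$. Whatever the law of $(Z_i,T_i)_{i\ge1}$, the vector $C'$ is independent of this sequence and is distributed as $(C_1,\dots,C_n)$. Moreover, almost surely,

$$X_i=\min(T_i,C_i'),\qquad\delta_i=\mathbf 1_{\{T_i\le C'_i\}},\qquad i\le n.$$

**Proof:**

Condition on the whole sequence $(Z_i,T_i)$, with $T_i=t_i$. By independence, this does not change the law of $C$, which here denotes $(C_1,\dots,C_n)$. The sample is now a function $O(C)$.

Fix $I$, and write $C_I=(C_i)_{i\in I}$ and $B=\{c:c_i\ge t_i\text{ for all }i\notin I\}$. The censored set equals $I$ exactly when $C\in B$ and $C_i<t_i$ for all $i\in I$. On that event, $O(C)$ and $C_I$ determine each other.

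Let $u,v$ be bounded and measurable, with $v(c_I)=0$ unless $c_i<t_i$ for all $i\in I$. Conditioning on $C_I$ gives

$$\begin{aligned}\mathbb E[u(C)v(C_I)\mathbf 1_B(C)]&=\mathbb E[v(C_I)\kappa_I(C_I,u\mathbf 1_B)]\\&=\mathbb E\Big[v(C_I)\mathbf 1_B(C)\frac{\kappa_I(C_I,u\mathbf 1_B)}{\kappa_I(C_I,B)}\Big],\end{aligned}$$

where the denominator is almost surely positive on $\{C\in B\}$. Thus $\Gamma_n$ is the conditional law of $C$ given $O(C)$, and $(C',O(C))$ has the law of $(C,O(C))$. In particular $O(C')=O(C)$ almost surely, and $C'$ has the law of $C$ whatever the values on which we conditioned. ■

**Lemma 4.3.**

Let $S_t$ be spanning, and let $g$ be bounded and measurable with $g(x,s)=0$ for $s>t$. For every stationary ergodic model, $M_n(g)\to\mathbb Eg(Z_1,T_1)$ almost surely.

**Proof:**

Put $Y_i=g(Z_i,T_i)$, $v=\mathbb EY_1^2$ and $A_N=N^{-1}\sum_{i\le N}Y_i$.

If $C'_i>t$, then $\delta_ig(Z_i,X_i)=Y_i$. This is clear when $\delta_i=1$. When $\delta_i=0$, Lemma 4.2 gives $T_i>C'_i>t$, so both sides vanish. Therefore $\xi_r=\sum_iW_iY_i$, where $W_i=w_i^R(\{k:C'_k>t\})$. By Lemma 4.2 again, $(R,C')$ is independent of $(Y_i)$.

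By Herglotz's theorem, $\mathbb EY_iY_k=v\int e_{i-k}\,d\sigma$ for a probability measure $\sigma$. Hence

$$\mathbb E[(\xi_r-A_{N_R})^2\mid R,C']=v\Big\|\sum_iW_ie_i-D_{N_R}\Big\|^2_{L^2(\sigma)}.$$

The conditional Chebyshev inequality and (2) give, for $\varepsilon>0$,

$$\mathbb P(|\xi_r-A_{N_R}|>\varepsilon)\le(1+v/\varepsilon^2)2^{-r}.$$

Let $\rho_r=\sup_{N\ge r}|A_N-\mathbb EY_1|$. It tends to $0$ almost surely by Birkhoff's theorem. The statistic $M_{n_r}(g)$ is also a median of $\xi_r$ given the entire sequence $(Z_i,T_i,C_i)$, and that sequence determines $\rho_r$. If a median lies outside an interval, the complement of the interval has mass at least $1/2$. Consequently

$$\begin{aligned}\mathbb P(|M_{n_r}(g)-\mathbb EY_1|>\rho_r+\varepsilon)&\le2\,\mathbb P(|\xi_r-\mathbb EY_1|>\rho_r+\varepsilon)\\&\le2(1+v/\varepsilon^2)2^{-r}.\end{aligned}$$

The Borel–Cantelli lemma completes the proof. ■

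We return to Proposition 4.1. For fixed $j$, Lemma 4.3, (A1) and Birkhoff's theorem give

$$\widehat\varphi_{n,j}(t)\longrightarrow\frac{\mathbb E\big[\Delta_j(Z_1)\,h_j^{-1}\int_{J_j(t)}\varphi(s|Z_1)\,ds\big]}{\mathbb E\Delta_j(Z_1)}\quad\text{a.s.}$$

The convergence is uniform in $t$ because there are finitely many cells. By (A2), the limit is within $\beta_j$ of $\varphi(t|z)$. Since $(\beta_j)$ decreases, every fixed $j$ satisfies (3) for all large $n$. So $j_n\to\infty$, and (3) yields, for every $l\ge2$,

$$\limsup_n\|\widehat\varphi_{n,j_n}-\varphi(\cdot|z)\|_\infty\le4\beta_l\quad\text{a.s.}$$

Letting $l\to\infty$ proves the proposition. ■

**Theorem 4.1.**

Fix $\Pi$, $L$, $\alpha_1$ and $\alpha_2$, and allow estimators to depend on them. The following statements are equivalent.

1. $S_t$ is spanning for every $t<b$.
2. Some estimator based on $(Z_i,X_i,\delta_i)_{i\le n}$ converges almost surely to $\theta(z)$ for every model in $\mathcal M$.
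3. Some estimator based on $(Z_i,X_i,\delta_i)_{i\le n}$ and the entire sequence $C$ converges in probability to $\theta(z)$ for every model in $\mathcal M$.

When they hold, $\widehat\theta_n(z)$ has property 2.

**Proof:**

The function $\varphi(\cdot|z)$ is continuous and has a unique maximizer on $[a,b]$. So Proposition 4.1 shows that 1 implies 2. Clearly 2 implies 3. For the remaining implication we need a family of densities.

**Lemma 4.4.**

Let $a<t_1<b$. There are densities $f_p$, $p\in[-1,1]$, positive on $[0,2b]$, with quantile functions $q_p$ and the following properties.

- (i) $f_p$ is affine in $p$ and has a unique maximizer $\vartheta(p)$ on $[a,b]$. The function $\vartheta$ is strictly increasing.
- (ii) On $[0,b]$, $|f_p(s)-f_p(t)|\le L|s-t|^{\alpha_2}$ and $|f_p-f_0|\le L\,d(z,z_*)^{\alpha_1}$.
- (iii) For some $u_0>0$, $q_p(u)$ does not depend on $p$ when $u\le u_0$, and exceeds $t_1$ for all $p$ when $u>u_0$.

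**Proof:**

Let $y(t)$ be the increasing affine map taking $[t_1,b]$ onto $[-1,1]$. On $[0,2b]$, put

$$f_p(t)=\gamma+\varrho\,(1-y(t)^2)_+^3\,(2+p\,y(t)).$$

The integral of the second term does not depend on $p$. For small $\varrho>0$, a single $\gamma>0$ therefore normalizes every $f_p$, and (ii) holds. Property (iii) holds with $u_0=\gamma t_1$.

On $(-1,1)$, the function $3\log(1-y^2)+\log(2+py)$ is strictly concave and tends to $-\infty$ at both ends. Its derivative in $y$ is strictly increasing in $p$. This gives (i). ■

Suppose that 3 holds, with an estimator $\theta_n$, and that $S_t$ is not spanning for some $t<b$. Let $\sigma$ be a measure for which the spanning property fails with positive probability. Enlarging a measure preserves this failure, so we may take $\sigma$ symmetric. Apply Lemma 4.4 with $t_1>\max(a,t)$.

*Step 1: a mixture of ergodic models.* Let $(Y_i)$ be a centered real Gaussian sequence with $\mathbb EY_iY_k=\int e_{i-k}\,d\sigma$. Let $(U_i)$ be i.i.d. uniform on $(0,1)$, and let $(Z_i)$ be i.i.d. with any law satisfying (A1). Take $Y,U,Z,C$ independent, and put

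$$T_i=q_{\sin Y_i}(U_i),\qquad A(y)=\limsup_n\frac1n\sum_{i\le n}\sin y_i.$$

When $Y$ follows an ergodic component $\nu$ of its law, $(Z_i,T_i)$ is ergodic, because the product of an ergodic sequence and an i.i.d. sequence is ergodic. Its conditional density is $f_p$ with $p=\mathbb E_\nu\sin Y_1$. This model belongs to $\mathcal M$, and its mode equals $\vartheta(A(Y))$ almost surely.

Integrating over $\nu$ shows that $\theta_n\to\vartheta(A(Y))$ in probability. A subsequence converges almost surely. By Fubini's theorem, we can fix a realization of $C$ for which this subsequence still converges almost surely and for which the spanning property fails in $L^2(\sigma)$. Write $S$ for the corresponding set $S_t$.

*Step 2: a shift that cannot be observed.* There is $u\in L^2(\sigma)$ with $\int e_ku\,d\sigma=0$ for $k\in S$ and $u(0)\sigma(\{0\})=1$. Put $\psi(k)=\operatorname{Re}\int e_ku\,d\sigma$. This sequence is bounded and vanishes on $S$. Since $D_n\to\mathbf 1_{\{0\}}$ boundedly,

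$$\frac1n\sum_{k\le n}\psi(k)\longrightarrow1.\tag{4}$$

For finitely supported real $(x_k)$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_kx_k\psi(k)\Big|^2\le\|u\|^2_{L^2(\sigma)}\operatorname{Var}\Big(\sum_kx_kY_k\Big).$$

By the Cameron–Martin theorem (Bogachev (1998), Section 2.4), a bound of this form implies that $Y$ and $Y+s\psi$ have equivalent laws for every real $s$.

Replacing $Y$ by $Y+s\psi$ changes no observation. For $i\in S$ this is because $\psi(i)=0$. For $i\notin S$ it follows from $C_i\le t<t_1$ and Lemma 4.4(iii). The subsequence of Step 1 therefore converges almost surely to both $\vartheta(A(Y))$ and $\vartheta(A(Y+s\psi))$. Hence

$$A(Y+s\psi)=A(Y)\quad\text{a.s.}\tag{5}$$

*Step 3: the contradiction.* By Birkhoff's theorem and the equivalence of the laws, both upper limits in (5) are almost surely limits. Also

$$\mathbb E\sin(Y_i+s\psi(i))=e^{-\sigma(\mathbb T)/2}\sin(s\psi(i)).$$

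Taking expectations in (5) gives $n^{-1}\sum_{i\le n}\sin(s\psi(i))\to0$. But for $s>0$, (4) shows that the lower limit of these averages is at least $s-s^3\sup_k|\psi(k)|^3/6$. This is positive for small $s$. Thus 3 implies 1. ■

**Remark 4.1.**

The almost sure convergence persists if the true censoring law is absolutely continuous with respect to the law $\Pi$ used in the construction. Condition 1 is preserved by countable mixtures. So it is enough to know a countable family of laws, each satisfying condition 1, that contains the true one.

### 4.2. Unknown censoring law

**Theorem 4.2.**

There is an estimator based on $(Z_i,X_i,\delta_i)_{i\le n}$, not depending on $\Pi$, $L$, $\alpha_1$ or $\alpha_2$, with the following property. If $S_t$ is sweeping for every $t<b$, it converges almost surely to $\theta(z)$ for every model in $\mathcal M_0$.

If $S_t$ is not sweeping for some $t<b$, no estimator converges in probability for every model in $\mathcal M_0$, even if it uses $\Pi$, these constants and the entire sequence $C$.

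**Proof:**

*Sufficiency.* We use occurrence/exposure rates with a stopping rule. For a cell $J$ of level $j$, put

$$O_i=\Delta_j(Z_i)\delta_i\mathbf 1_{\{X_i\in J\}},\qquad V_i=\Delta_j(Z_i)\int_J\mathbf 1_{\{X_i\ge s\}}\,ds,$$

and let $\tau=\inf\{n:\sum_{i\le n}V_i\ge j^5\}$.

The ergodic sequence $\eta_i=\Delta_j(Z_i)\mathbf 1_{\{T_i>b\}}$ has positive mean by (A1), (A2) and (A4). We have $V_i=h_j$ whenever $\eta_i=1$ and $i\in S_{b-h_j}$. Since this set is sweeping, $\tau<\infty$ almost surely. For $J=J_j(t)$, define

$$\widehat\lambda_j(t)=\sum_{i\le\tau}O_i\Big/\sum_{i\le\tau}V_i.$$

Let $\lambda(s|x)$ be the conditional hazard rate. By (A2) and (A4), for large $j$ it is bounded by a constant $\Lambda$ on $\{s\le b,\ d(z,x)\le h_j\}$. For the same reason, with $s,t\in[0,b]$,

$$\omega_j=\sup\{|\lambda(s|x)-\lambda(t|z)|:d(z,x)\le h_j,\ |s-t|\le2h_j\}\longrightarrow0.$$

Put $B_i=\Delta_j(Z_i)\int_J\mathbf 1_{\{X_i\ge s\}}\lambda(s|Z_i)\,ds$. Given $\mathcal G_{i-1}$ and $C$, the lifetime $T_i$ has density $\varphi(\cdot|Z_i)$. The mean and variance identities for a compensated one-jump counting process give

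$$\mathbb E[O_i-B_i\mid\mathcal G_{i-1},C]=0,\qquad\mathbb E[(O_i-B_i)^2\mid\mathcal G_{i-1},C]=\mathbb E[B_i\mid\mathcal G_{i-1},C].$$

The event $\{\tau\ge i\}$ is determined by $\mathcal G_{i-1}$ and $C$. By orthogonality of martingale differences and Fatou's lemma,

$$\mathbb E\Big(\sum_{i\le\tau}(O_i-B_i)\Big)^2\le\Lambda\,\mathbb E\sum_{i\le\tau}V_i\le\Lambda(j^5+b).$$

So the probability that $|\sum_{i\le\tau}(O_i-B_i)|>j^4$ for some cell of level $j$ is $O(j^{-2})$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$\|\widehat\lambda_j-\lambda(\cdot|z)\|_\infty\le j^{-1}+\omega_j.$$

At sample size $n$, use the largest level all of whose stopping times are at most $n$, and return $a$ if there is none. This level is finite and tends to infinity. The function $\widehat\lambda_j(t)\exp(-\int_0^t\widehat\lambda_j)$ then converges uniformly to $\varphi(t|z)$, so its maximizers on $[a,b]$ converge to $\theta(z)$. If the supremum is not attained, take a point where the value is within $1/n$ of it.

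*Necessity.* Let $(\eta_i)$ show that $S_t$ is not sweeping. Apply Lemma 4.4 with $t_1>\max(a,t)$, and take i.i.d. uniform variables $U_i$ independent of $(\eta,C)$. Put $Z_i=z$ if $\eta_i=1$, and $Z_i=z_*$ otherwise. For $p\in\{0,1\}$, put $T_i=q_{p\eta_i}(U_i)$.

Both models belong to $\mathcal M_0$, with $\varphi(\cdot|x)=f_p$ for $d(z,x)<d(z,z_*)$ and $\varphi(\cdot|x)=f_0$ otherwise. Their modes $\vartheta(0)$ and $\vartheta(1)$ differ.

With positive probability, only finitely many $i\in S_t$ have $\eta_i=1$, and $U_i\le u_0$ for each of them. On this event the two models produce the same infinite sample and the same $C$, by Lemma 4.4(iii). No estimator can be consistent for both. ■

### 4.3. Application to independent and stationary censoring

For a complex measure $\mu$ on $\mathbb T$, write $\widehat\mu(k)=\int e_k\,d\mu$.

**Theorem 4.3.**

Let the $C_i$ be independent, possibly deterministic, and put $p_i=\mathbb P(C_i>t)$. Then $S_t$ is spanning if and only if

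$$\sum_{i\ge1}p_i\,|\widehat\mu(i)|^2=\infty\quad\text{for every complex measure }\mu\text{ with }\mu(\{0\})\ne0.\tag{6}$$

If $(p_i)$ is nonincreasing, (6) is equivalent to $\sum_ip_i=\infty$.

**Proof:**

Suppose that the series converges for some such $\mu$, and let $\sigma=|\mu|+dx$. Almost surely $\sum_{i\in S_t}|\widehat\mu(i)|^2<\infty$, so $f=\sum_{i\in S_t}\widehat\mu(i)e_{-i}$ belongs to $L^2(dx)$. The measure $\mu-f\,dx$ has a density in $L^2(\sigma)$. It annihilates every $e_i$ with $i\in S_t$, but not $\mathbf 1_{\{0\}}$. Hence $S_t$ is not spanning.

Conversely, assume (6) and fix $\sigma$. Let $(\mathbf b_i)$ be the standard basis of $\ell^2$. We claim that $(\mathbf 1_{\{0\}},0)$ lies in the closed span of the vectors $(p_ie_i,\sqrt{p_i}\,\mathbf b_i)$ in $L^2(\sigma)\oplus\ell^2$. Otherwise there are $u\in L^2(\sigma)$ and $y\in\ell^2$ such that $\mu=u\sigma$ satisfies $\mu(\{0\})\ne0$ and $p_i\widehat\mu(i)+\sqrt{p_i}\,y_i=0$ for all $i$. Then $\sum_ip_i|\widehat\mu(i)|^2\le\|y\|^2$, contrary to (6).

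For finitely supported $(x_i)$, independence gives

$$\mathbb E\Big\|\sum_{i\in S_t}x_ie_i-\mathbf 1_{\{0\}}\Big\|^2_{L^2(\sigma)}\le\Big\|\sum_ix_ip_ie_i-\mathbf 1_{\{0\}}\Big\|^2_{L^2(\sigma)}+\sigma(\mathbb T)\sum_ip_i|x_i|^2.$$

By the claim, the right side can be made arbitrarily small. So $S_t$ is spanning.

Finally, $n^{-1}\sum_{i\le n}\widehat\mu(i)\to\mu(\{0\})$. By the Cauchy–Schwarz inequality, the partial sums of $|\widehat\mu(i)|^2-|\mu(\{0\})|^2/2$ are therefore bounded below. For nonincreasing $(p_i)$, summation by parts shows that $\sum p_i=\infty$ implies (6). For the converse, take $\mu$ to be the unit mass at $0$. ■

**Theorem 4.4.**

Let $(C_i)$ be stationary, not necessarily ergodic. For each $t$, the following statements are equivalent.

1. $S_t$ is spanning.
2. $S_t$ is sweeping.
3. For every fixed season $V$, $\mathbb P(S_t\cap V\ne\emptyset)=1$.

The implications $1\Rightarrow2\Rightarrow3$ hold without stationarity.

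**Proof:**

*1 implies 2.* Let $(\eta_i)$ be as in the definition of sweeping, with $\mathbb E\eta_i\eta_k=\int e_{i-k}\,d\sigma$. For almost every realization $S$ of $S_t$, there are finite sums $\sum_{i\in S}w_i^{(r)}e_i$ converging to $\mathbf 1_{\{0\}}$ in $L^2(\sigma+dx)$.

Convergence in $L^2(dx)$ gives $\sum_i|w_i^{(r)}|^2\to0$. Convergence in $L^2(\sigma)$, together with $D_N\to\mathbf 1_{\{0\}}$ and the mean ergodic theorem, gives $\sum_iw_i^{(r)}\eta_i\to\mathbb E\eta_1>0$ in mean square. On the event $\{\sum_{i\in S}\eta_i<\infty\}$, the same sums tend to $0$. That event is therefore null.

*2 implies 3.* Let $V$ have parameters $m$, $x=(x_1,\dots,x_q)$ and $\varepsilon$. Let $\zeta$ be independent of $C$ and Haar distributed on the closure of $\mathbb Zx$ in $\mathbb T^q$. Put $B=\{y:\max_l\|y_l\|<\varepsilon/2\}$.

The sequence $\eta_i=\mathbf 1_B(\zeta+(i-m)x)$ is stationary and ergodic, with positive mean. On $\{\zeta\in B\}$, every $i$ with $\eta_i=1$ belongs to $V$. Thus $\mathbb P(\zeta\in B)\,\mathbb P(S_t\cap V=\emptyset)=0$, which gives 3.

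*3 implies 1.* Fix $\sigma$. If it has no atom at $0$, there is nothing to prove. Otherwise, almost every realization $S$ of $S_t$ has two properties.

- It meets each of the countably many seasons with rational $\varepsilon$ whose frequencies are atoms of $\sigma$.
- For every finite $F\subset S$, the set $\{k\ge1:F+k\subset S\}$ has positive density.

The second follows from Birkhoff's theorem, since the conditional probability of an event given the invariant $\sigma$-field is almost surely positive on that event.

Fix such an $S$. Let $u\in L^2(\sigma)$, and suppose that $\mu=u\sigma$ has $\widehat\mu=0$ on $S$. We must prove that $\mu(\{0\})=0$. Split $\mu=\mu_d+\mu_c$ into its atomic and continuous parts, and fix $\varepsilon>0$. The series defining $\widehat\mu_d$ converges absolutely. So there are atoms $x_1,\dots,x_q$ of $\sigma$ and a rational $\varepsilon'>0$ such that

$$\max_l\|kx_l\|<\varepsilon'\quad\Longrightarrow\quad\sup_{i\in\mathbb Z}|\widehat\mu_d(i+k)-\widehat\mu_d(i)|\le\varepsilon.\tag{7}$$

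Fix $i_0\in S$. By Wiener's lemma, the Cesàro means of $|\widehat\mu_c|^2$ tend to $0$. Hence $N=\{k\ge1:|\widehat\mu_c(i_0+k)|>\varepsilon\}$ has density zero.

We now use the finite-sums construction of recurrence theory (see Furstenberg (1981)). Start with $F_0=\{0\}$. Given a finite set $F_{j-1}$ with $i_0+F_{j-1}\subset S$, choose $k_j\ge1$ such that

$$i_0+F_{j-1}+k_j\subset S,\qquad(F_{j-1}+k_j)\cap N=\emptyset.$$

This is possible because the first requirement holds on a set of positive density and the second fails only on a set of density zero. Put $F_j=F_{j-1}\cup(F_{j-1}+k_j)$.

Every sum $k=k_j+k_{j+1}+\dots+k_{j'}$ then satisfies $i_0+k\in S$ and $k\notin N$. By the pigeonhole principle in $\mathbb T^q$, one such sum satisfies the premise of (7). For this $k$,

$$|\widehat\mu_d(i_0)|\le\varepsilon+|\widehat\mu_d(i_0+k)|=\varepsilon+|\widehat\mu_c(i_0+k)|\le2\varepsilon.$$

This bound holds for every $i_0\in S$. For any $m\in\mathbb Z$, the set $S$ meets the season with parameters $m$, $(x_l)$ and $\varepsilon'$, so (7) gives $|\widehat\mu_d(m)|\le3\varepsilon$. As $\varepsilon$ is arbitrary, $\mu_d=0$. ■

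**Remark 4.2.**

Stationarity cannot be dropped. Griesmer (2021, Theorem 1.3) shows that every set meeting all seasons has a subset that still meets all seasons and is not a set of measurable recurrence. Applied to the positive integers, this gives a deterministic set that satisfies statement 3 but not statement 2.

## 5. Examples

### 5.1. Deterministic levels and vanishing follow-up

For a constant level $c$, as in the electricity application of Akkal et al., the conditions of Theorems 4.1 and 4.2 reduce to $c\ge b$. For variable deterministic levels, it is enough that each $S_t$, $t<b$, contain arbitrarily long runs of consecutive integers, however rarely they occur. Indeed, the averages of $\widehat\mu$ over such runs tend to $\mu(\{0\})$, which gives (6).

Next let the $C_i$ be independent, equal to $b$ with probability $1/((i+2)\log(i+2))$ and to $b/2$ otherwise. Only about $\log\log n$ of the first $n$ subjects can be followed beyond $b/2$. By Theorems 4.1 and 4.3, $\widehat\theta_n(z)$ is nevertheless strongly consistent throughout $\mathcal M$.

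### 5.2. Failure of Kaplan–Meier weights

Take $a>0$, and let the $T_i$ be i.i.d. with the density $f_0$ of Lemma 4.4. A fair coin selects the even or the odd indices, on which $Z_i=z$. Elsewhere $Z_i=z_*$. A second coin selects a parity class on which $C_i=\infty$. The other $C_i$ are i.i.d. standard exponential. All these ingredients are independent.

The model belongs to $\mathcal M_0$, the sequence $C$ is stationary and ergodic, and $\bar G_n(t)\to(1+e^{-t})/2$. Given the coins, the observations with $Z_i=z$ form an i.i.d. censored sample. Under the usual kernel and bandwidth conditions for i.i.d. data, (1) therefore converges uniformly on $[a,b]$ to

$$\frac{2f_0(t)}{1+e^{-t}}\qquad\text{or}\qquad\frac{2f_0(t)}{1+e^{t}},$$

according to whether the coins agree. Both functions have a nonzero derivative at $\theta(z)$, so the maximizer of (1) is inconsistent. Every season contains infinitely many positive integers, so each $S_t$ meets it almost surely. By Theorem 4.4, the estimators of Theorems 4.1 and 4.2 are both strongly consistent.

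### 5.3. The censoring rate does not decide

Fix an irrational $x$, a set $B\subset\mathbb T$ and a uniform random phase $\zeta$. Let $C_i=b$ if $\zeta+ix\in B$, and $C_i=b/2$ otherwise.

If $B$ is an arc of length $0.99$, then $S_{b/2}$ misses the season $\{i:\|ix\|<0.001\}$ with positive probability. No estimator is consistent throughout $\mathcal M_0$, although 99% of the subjects have full follow-up.

Now let $B$ be open and dense, with measure $0.01$. A season with frequencies $x_1,\dots,x_q$ corresponds to a nonempty open subset of the closure of $\mathbb Z(x,x_1,\dots,x_q)$. The first coordinate maps this group openly onto $\mathbb T$, so the inverse image of $B-\zeta$ is open and dense. The forward orbit is dense too, so $S_t$ meets every season for all $t<b$.

The mode can therefore be estimated with strong consistency throughout $\mathcal M$. Here the probability of full follow-up given the phase is zero for 99% of the subjects, so the positivity assumption of inverse probability weighting on the phase fails.

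## 6. Conclusion

For a known censoring law and a known Hölder class, the spanning property is exactly the condition under which the conditional mode of every ergodic model can be estimated. At this level of generality, strong consistency is possible whenever weak consistency is, and disclosing the hidden censoring times does not change which laws are admissible. Under (A4), sweeping takes the place of spanning and the censoring law need not be known. For stationary censoring, both conditions say that each fixed season almost surely contains subjects with long enough follow-up.

We claim no convergence rates, and Lemma 4.1 proves that the weights exist without giving an efficient way to compute them. We leave open whether, without (A4), a single estimator can serve for all unknown stationary censoring laws that satisfy the seasonal condition.
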